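# Markovian Interference in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An A/B test on a platform with limited inventory is biased, because treated and control customers draw on the same stock. The Differences-in-Q's (DQ) estimator of Farias, Li, Peng and Zheng corrects this bias. Its guarantee is informative only when the size $\delta$ of the intervention is below the reciprocal of the mixing time, and a market with $N$ items typically needs at least order $N$ periods to mix. We remove this dependence. In heterogeneous, nonstationary markets with limited substitution between items, we show that DQ has bias $O(\delta^3)$, uniformly in $N$ and the horizon $T$. We then correct the bias to every order at almost no cost in variance, provided the platform logs the sold-out items that customers tried to buy. Deleting customers from this log, replaying it and extrapolating gives bias $(C\delta)^{k+1}$ and standard deviation $(C\log^2(1/\delta))^k/\sqrt T$ for each $k$. One ordinary A/B test therefore estimates the effect of a full rollout at nearly the rate $T^{-1/2}$, with no fitted choice model or value function. Neither ingredient can be dropped. Without logged attempts, the worst-case error is at least of order $\min\{\delta,\sqrt{N/T}\}$. With unrestricted substitution and interventions, the minimax error for rankings of length $L\ge3$ is of exact order $\min\{1,L/\log\log\log T\}$.

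## 1 Introduction

A platform tests a new ranking algorithm on half of its customers, and they book more. Some of those bookings use inventory that other customers would have taken, so the measured lift need not survive a full rollout [1].

Farias, Li, Peng and Zheng [2] model this as a Markov decision process. They propose to compare the Q-values of the two groups in place of their rewards. If the intervention moves each transition by at most $\delta$, the resulting DQ estimator has bias of order $(\delta\,t_{\rm mix})^2$, where $t_{\rm mix}$ is the mixing time. They also describe higher-order corrections, whose bias bounds are higher powers of $\delta\,t_{\rm mix}$.

**The large-market problem.** Each customer changes the status of at most one item. In a market with $N$ items, $t_{\rm mix}$ is therefore typically at least of order $N$, and these bounds require $\delta\ll1/N$. When the items are distinct, the Q-function is also defined on $2^N$ states. Two questions remain. Does DQ reduce bias in a large market? And can the corrections be estimated there with anything like the precision of a naive difference in means?

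**Contributions.** We answer both for a nonparametric class of inventory markets.

**1. Bias free of market size.** Under a condition limiting substitution, DQ has bias $O(\delta^3)$, with a constant independent of $N$, the horizon and the mixing time (Theorem 1). The market need not be stationary, and it need not mix.

**2. Every order at nearly naive variance.** Suppose the platform records failed purchase attempts. We give an explicit *replay estimator* that corrects the bias to any order $k$ and inflates the standard deviation only by $(C\log^2(1/\delta))^k$. Tuning $k$ gives nearly root-$T$ error (Theorem 2). This is the main result. For interventions of arbitrary size the error is still polynomially small (Theorem 3).

**3. Both ingredients are needed.** With states, actions and rewards alone, the worst-case effective sample size is at most of order $T/N$ (Theorem 4). With attempts logged but no regularity assumed, consistent estimation remains possible, and we find its exact, triply logarithmic rate (Theorem 5).

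### 1.1 An Illustrative Example

The first numerical study in [2] uses the rental market of [3]. It has $N=5000$ listings and customers with logit preferences. There $\delta N\approx100$, so the bias bound in [2] is vacuous. Yet the reported bias of DQ is about $5\times10^{-7}$ in magnitude, against an effect of $1.5\%$. This market satisfies our assumptions with constants that do not depend on $N$ or on the ratio of demand to supply.

To see why failed attempts matter, consider three customers. Ann books listing $A$. Bob tries $A$, finds it taken, and books $B$. Carol tries $B$ and leaves. Had Ann stayed away, Bob would have booked $A$ and Carol would have booked $B$. So Ann's booking added nothing, and the log shows this exactly. A Q-function has to infer the same quantity from the noisy revenue of the whole market.

Such replays can only *remove* customers, while a rollout doubles the number of treated customers. We bridge the gap by proving that expected revenue is analytic in the customer flows, on a domain that does not shrink with $N$.

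| Estimator | Input | Guarantee |
|---|---|---|
| DQ, bound in [2] | exact Q-function | bias $O(\delta^2t_{\rm mix}^2)$ |
| DQ, Theorem 1 | exact Q-function | bias $O(\delta^3)$ |
| Any, Theorem 4 | purchases | worst-case error $\Omega(\min\{\delta,\sqrt{N/T}\})$ |
| Replay, Theorem 2 | attempts | bias $(C\delta)^{k+1}$, s.d. $(C\log^2(1/\delta))^k/\sqrt T$ |

*Table 1: Guarantees under Assumptions 1 and 2 below.*

### 1.2 Related Literature

Monte Carlo and truncated versions of DQ appear in [4, 5], and [5] identifies DQ with a policy gradient. Their bias bounds also grow with the effective horizon or the mixing time. Truncated importance weighting [6] is consistent, but its rate exponent vanishes as the mixing time grows. Two-sided designs [3, 7] reduce bias by changing the experiment.

The closest uses of market structure are by Bright, Delarue and Lobel [8] and Munro [9], who re-solve a centralized mechanism on reweighted data. Their consistency results concern finitely many supply types with growing capacities, and they observe match values or full reports. Here every item may be unique, and each ranking is censored at the purchase.

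Several of our tools have precedents. Sequential choice from rankings is a standard model of stock-out substitution [10]. Deleting arrivals to estimate a derivative is the phantom method of perturbation analysis [11], and Lemma 1 is a vacancy-chain argument [12]. Extrapolation from subsamples goes back to Good and Toulmin [13]; see [14, 15] for minimax and complex-analytic treatments. Weighted norms like the one in Lemma 2 are classical for interacting particle systems [16]. Theorem 5 uses truncated deferred acceptance [17], the doubly exponential decay of multilevel hashing [18], and moment matching for the distinct elements problem [19, 20].

## 2 Model

There are $N$ items with known prices $r_j\in[0,1]$. The state $x\in\{0,1\}^N$ records which are available, and initially all are. In each period $t=1,\dots,T$ the platform picks an action $a_t\in\{0,1\}$. Given $a_t=a$, and independently of the past, one of three events occurs:

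- With probability $\beta_t(j)$, item $j$ is *restocked*: $x_j$ is set to 1.
- With probability $\nu_t^a(\ell)$, a customer arrives with *ranking* $\ell=(\ell_1,\ell_2,\dots)$, a nonempty list of distinct items. She buys the first available item on it, if there is one. That item becomes unavailable and the platform earns its price.
- With the remaining probability, nothing happens.

The laws $\beta_t,\nu_t^0,\nu_t^1$ are unknown and may vary arbitrarily with $t$. Write $\bar\nu_t=(\nu_t^1+\nu_t^0)/2$ and $\Delta_t=(\nu_t^1-\nu_t^0)/2$.

**The inference problem.** Let $\lambda(p)$ be the expected revenue per period when the actions are i.i.d. Bernoulli$(p)$. We observe one run with $p=1/2$ and want
$$\mathrm{ATE}=\lambda(1)-\lambda(0).$$
The *purchase log* contains the states, actions and rewards, as in [2]. The *attempt log* also contains the restocks and each customer's attempts. These are her ranking up to the item she bought, or her whole ranking if she bought nothing. A platform has this information when, for example, customers discover that an item is sold out by requesting it.

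**Assumptions.** Let $n_j(\ell)$ be the number of items that precede $j$ in $\ell$. Two events fix the status of $j$ regardless of the past: a restock of $j$, and a customer whose first choice is $j$. We call these *resets* of $j$. Their probability is
$$\gamma_t^a(j)=\beta_t(j)+\sum_{\ell:\ell_1=j}\nu_t^a(\ell),$$
and we put $\bar\gamma_t=(\gamma_t^0+\gamma_t^1)/2$. Fix $\theta\in(0,1]$, $\kappa\in[0,1)$ and $B\ge0$, and let $b=B/(N+T)$.

**Assumption 1 (Limited substitution).** *For all $t,a,j$,*
$$\sum_{\ell\ni j}\nu_t^a(\ell)\,n_j(\ell)\,e^{\theta n_j(\ell)}\le\kappa\,\gamma_t^a(j)+b.$$

**Assumption 2 (Size of the intervention).** *For all $t,j$,*
$$\sum_{\ell\ni j}|\Delta_t(\ell)|\,e^{\theta n_j(\ell)}\le\delta\,(\bar\gamma_t(j)+b).$$

The first says that the demand an item receives as a fallback, weighted by its depth in the ranking, is dominated by its resets, up to a bounded total. The second says that the intervention changes each item's demand by a relative amount of order $\delta$. Two families of examples are checked in Appendix A.

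*Logit markets at any load.* Let each customer choose by a multinomial logit model with her own weights. Suppose the outside option has weight 1 and the items have total weight at most $V<(\sqrt5-1)/2\approx0.618$. Then Assumption 1 holds with $B=0$, for any arrival and restock rates. If the intervention changes each log-weight by at most $\delta'$, Assumption 2 holds with $\delta=O(\delta')$. The market of Section 1.1 has $V=0.3937$.

*Any ranking model over a selling season.* Let rankings have length at most $L$. Let each item appear in each period's ranking with probability at most $D/(N+T)$. Then Assumption 1 holds with constants depending only on $L$ and $D$. Assumption 2 holds if $|\Delta_t|\le\delta\bar\nu_t/2$.

In Section 3, the constants $C,\delta_0,\eta,M,\alpha$ are positive and depend only on $(\theta,\kappa,B)$. The value of $C$ may change from line to line.

## 3 The Replay Estimator

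### 3.1 The Idealized DQ Estimator

Let $Q_t(x,a)$ be the expected revenue from period $t$ onward in the experiment, given state $x$ and action $a$ in period $t$. Let $x^{(t)}$ be the state in that period. The idealized DQ estimator is
$$\mathrm{DQ}=\frac1T\sum_{t=1}^T\mathbb E\big[Q_t(x^{(t)},1)-Q_t(x^{(t)},0)\big]=\lambda'(1/2).$$
The second equality holds because expected revenue is affine in each period's treatment probability.

**Theorem 1 (Bias of DQ in a large market).** *Under Assumptions 1 and 2 with $\delta\le\delta_0$,*
$$|\mathrm{ATE}-\mathrm{DQ}|\le C\delta^3\qquad\text{for all }N\text{ and }T.$$

The cancellation of even orders was observed in [2]. The new content is that $C$ does not grow with the market.

### 3.2 The Estimator

A *replay* deletes some customers, keeps all restocks, and reruns the market.

**Lemma 1.** *(i) Every attempt made in a replay was made in the original run. Hence every replay can be computed from the attempt log. (ii) In any sequence of events, removing one event changes total revenue by at most 1.*

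*Proof.* (i) We show by induction that every item available in the original run is available in the replay. Restocks and deleted customers preserve this. Suppose a retained customer buys $j$ in the replay. The items before $j$ on her ranking are unavailable in both runs. So in the original run, either $j$ was already unavailable or she bought it. This preserves the inclusion, and she stops no later in the replay than originally.

(ii) Suppose the event changes the state, since otherwise there is nothing to prove. Immediately afterwards one run has exactly one extra available item $j$. When a customer buys the extra item in that run, she buys either another item or nothing in the other run. In the first case the other item becomes the extra one. In the second case the runs merge, as they also do if the extra item is restocked.

By telescoping, the subsequent revenues differ by $r_j$, or by $r_j-r_{j'}$ for some $j'$. If the removed event was a restock, this is the total difference. If it was a purchase, the total difference is this quantity minus $r_j$. Both are at most 1 in absolute value. ∎

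For $0\le s\pm w\le1$, keep each treated customer with probability $s+w$ and each control customer with probability $s-w$, independently. Let $\hat F(s,w)$ be the revenue per period of this replay. It is distributed as a run of the market with ranking laws $s\bar\nu_t+w\Delta_t$. Its mean $F(s,w)$ is therefore a polynomial, and
$$F(1,2p-1)=\lambda(p),\qquad \mathrm{ATE}=F(1,1)-F(1,-1).$$
By Lemma 1(ii) and the Efron–Stein inequality,
$$\operatorname{Var}\hat F(s,w)\le1/T.\tag{1}$$

The points $(1,\pm1)$ cannot be replayed, so we extrapolate to them. Given an order $k\ge1$ and the constant $\eta$ of Lemma 2 below, set
$$\Lambda=64+\lceil4\log_2(1/\delta)\rceil,\qquad m=k\Lambda,\qquad h=\frac{\eta}{4\Lambda^2}.$$

1. Let $s_0,\dots,s_m$ be the Chebyshev extreme points of $[1-h-\eta/4,\,1-h]$. Let $w_0,\dots,w_k$ be those of $[-h,h]$.
2. Run one replay at each pair $(s_i,w_j)$. All these pairs satisfy $0\le s\pm w\le1$.
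3. Interpolate the results by a polynomial $\hat P$ of degree at most $m$ in $s$ and at most $k$ in $w$.
4. Output $\widehat{\mathrm{ATE}}_k=\hat P(1,1)-\hat P(1,-1)$.

This takes $O(k^2\log(1/\delta))$ passes over the log.

**Theorem 2 (Bias and variance of the replay estimator).** *Under Assumptions 1 and 2 with $0<\delta\le\delta_0$, for all $N$, $T$ and $k\ge1$,*
$$\big|\mathbb E\,\widehat{\mathrm{ATE}}_k-\mathrm{ATE}\big|\le(C\delta)^{k+1},\qquad \operatorname{sd}\big(\widehat{\mathrm{ATE}}_k\big)\le\frac{(C\log^2(1/\delta))^k}{\sqrt T}.$$
*For $T\ge2$ and $k=\lceil\log T/(2\log(1/\delta))\rceil$, the root mean squared error is at most*
$$C\log^2(1/\delta)\;T^{-1/2+\epsilon_\delta},\qquad \epsilon_\delta=\frac{\log(C\log^2(1/\delta))}{2\log(1/\delta)}.$$

Note that $\epsilon_\delta\to0$ as $\delta\to0$. If $\delta=T^{-c}$ for any fixed $c>0$, then $k$ is constant and the error is $T^{-1/2}$ up to logarithms. That is the rate of an experiment with no interference at all.

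**Theorem 3 (Interventions of any size).** *Under Assumption 1 alone, a linear combination of $O(\log T)$ replays estimates the ATE with root mean squared error at most $CT^{-\alpha}$, for all $N$ and $T\ge2$.*

### 3.3 Analyticity of Revenue

All three theorems rest on one lemma. Define
$$\Omega_\eta=\{v_0(1+\xi):0<v_0\le1,\ \xi\in\mathbb C,\ |\xi|\le\eta\}.$$

**Lemma 2.** *There are $\eta\in(0,1)$ and $M$, depending only on $(\theta,\kappa,B)$, such that:*

*(i) under Assumption 1, $|F(v,\pm v)|\le M$ for all $v\in\Omega_\eta$;*

*(ii) under Assumptions 1 and 2, $|F(s,w)|\le M$ for all complex $s,w$ with $|s-1|\le\eta$ and $|w|\le\eta/\delta$.*

A bound in total variation charges for the perturbation in every period. But one customer's purchase depends on few items, and most periods do not touch them. We use a norm that charges only for the periods that do.

*Proof.* Put
$$\zeta_+=\min\Big\{\theta,\frac{1-\kappa}2\Big\},\quad \zeta_-=e^{-2B}\zeta_+,\quad \eta=\frac{(1-\kappa)\zeta_-}{12},\quad M=9(1+B).$$

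**Step 1: a common form.** Let $\nu_t$ be any genuine ranking laws that satisfy Assumption 1, with reset probabilities $\gamma_t$. Separating the terms with $n_j=0$ gives
$$\sum_{\ell\ni j}\nu_t(\ell)e^{\theta n_j(\ell)}\le2(\gamma_t(j)+b).\tag{2}$$
We will bound the revenue polynomial at $\nu_t+\mu_t$ whenever the complex weights $\mu_t$ satisfy
$$\sum_{\ell\ni j}|\mu_t(\ell)|e^{\theta n_j(\ell)}\le3\eta(\gamma_t(j)+b).\tag{3}$$
For (i), take $\nu_t=v_0\nu_t^a$, which still satisfies Assumption 1, and $\mu_t=\xi\nu_t$. For (ii), take $\nu_t=\bar\nu_t$ and $\mu_t=(s-1)\bar\nu_t+w\Delta_t$. Then (3) follows from (2), together with Assumption 2 in case (ii).

For a function $g$ of the state, let $g^{j}(x)$ be its value after a restock of $j$ in state $x$. Let $g^\ell(x)$ be its value after a customer with ranking $\ell$. The transition operator and the expected reward are
$$P_tg=g+\sum_j\beta_t(j)(g^{j}-g)+\sum_\ell(\nu_t+\mu_t)(\ell)(g^\ell-g),$$
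$$u_t(x)=\sum_\ell(\nu_t+\mu_t)(\ell)\sum_{j\in\ell}r_jx_j\prod_{i\text{ before }j\text{ in }\ell}(1-x_i).$$
The quantity to be bounded is $T^{-1}\sum_t(P_1\cdots P_{t-1}u_t)(\mathbf 1)$.

**Step 2: the norm.** For $\zeta\ge0$ let
$$\|g\|_\zeta=\inf\sum_ie^{\zeta|S_i|}\|g_i\|_\infty,$$
where the infimum is over decompositions $g=\sum_ig_i$ in which $g_i$ depends only on the coordinates in $S_i$. This norm dominates $\|g\|_\infty$ and increases with $\zeta$. We have $\sum_j\gamma_t(j)\le1$ and $Nb\le B$, so (2) and (3) give
$$\|u_t\|_\theta\le e^\theta(2+3\eta)\sum_j(\gamma_t(j)+b)\le M.\tag{4}$$

**Step 3: one period.** We claim that
$$\|P_tg\|_\zeta\le\|g\|_{(1+2b)\zeta}\qquad\text{for }\zeta\in[\zeta_-,\zeta_+].\tag{5}$$
It suffices to treat a function $g$ that depends on a set $S$ and has $\|g\|_\infty\le1$.

The function $g^j$ depends only on $S\setminus\{j\}$. After a customer with ranking $\ell$, item $\ell_1$ is surely unavailable. The new status of any other $j\in\ell$ depends on $j$ and the items before it. So $g^\ell$ depends on at most $|S|-\mathbf 1\{\ell_1\in S\}+n^*$ coordinates, where $n^*=\max_{j\in S\cap\ell}n_j(\ell)$. If $\ell$ misses $S$, then $g^\ell=g$ and we set $n^*=0$.

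Since $yz\le y+z-1$ when $y\le1\le z$,
$$e^{-\zeta|S|}\|g^\ell\|_\zeta\le1-(1-e^{-\zeta})\mathbf 1\{\ell_1\in S\}+\sum_{j\in S\cap\ell}(e^{\zeta n_j(\ell)}-1).$$
Likewise $e^{-\zeta|S|}\|g^j\|_\zeta\le1-(1-e^{-\zeta})\mathbf 1\{j\in S\}$.

The part of $P_tg$ not involving $\mu_t$ is a convex combination of $g$, the $g^j$ and the $g^\ell$. Use $1-e^{-\zeta}\ge\zeta(1-\zeta)$, $e^{\zeta n}-1\le\zeta ne^{\theta n}$ and Assumption 1. The norm of this part is at most
$$e^{\zeta|S|}\Big[1+\zeta\sum_{j\in S}\big(b-(1-\kappa-\zeta)\gamma_t(j)\big)\Big].$$
For the remaining part we have $\|g^\ell-g\|_\zeta\le2e^{\zeta|S|}\sum_{j\in S\cap\ell}e^{\theta n_j(\ell)}$. By (3), its norm is at most
$$6\eta\,e^{\zeta|S|}\sum_{j\in S}(\gamma_t(j)+b).$$

Our constants satisfy $6\eta\le\zeta(1-\kappa)/2\le\zeta(1-\kappa-\zeta)$. In the sum of the two bounds, the coefficient of $\gamma_t(j)$ is therefore nonpositive and that of $b$ is at most $2\zeta$. Thus
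$$\|P_tg\|_\zeta\le e^{\zeta|S|}(1+2\zeta b|S|)\le e^{(1+2b)\zeta|S|},$$
which is (5).

**Step 4: iteration.** Since $(1+2b)^T\le e^{2B}$, we can apply (5) up to $T$ times starting from $\zeta_-$. This gives $\|P_1\cdots P_{t-1}u_t\|_\infty\le\|u_t\|_\theta$, and (4) finishes the proof. ∎

### 3.4 Proofs of Theorems 1 and 2

Take $\delta_0=\eta/2$ and write $y=\delta/\eta\le1/2$. Expand $F(s,w)=\sum_{p,q}c_{pq}(s-1)^pw^q$. By Lemma 2(ii) and Cauchy's estimates,
$$|c_{pq}|\le M\eta^{-p}y^q.\tag{6}$$

**Theorem 1.** We have $\mathrm{ATE}=2\sum_{q\text{ odd}}c_{0q}$ and $\mathrm{DQ}=2c_{01}$. By (6) their difference is at most $4My^3$. ∎

**Theorem 2: variance.** Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Consider interpolation at its $n+1$ extreme points in $[-1,1]$, evaluated at a real $z$ outside that interval. The Lagrange weights alternate in sign, as do the values $\pm1$ of $\mathsf T_n$ at the nodes. The absolute weights therefore sum to $|\mathsf T_n(z)|$.

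After rescaling our intervals to $[-1,1]$, the point $s=1$ becomes $1+2/\Lambda^2$ and $w=\pm1$ becomes $\pm1/h$. Moreover
$$\mathsf T_m(1+2/\Lambda^2)\le e^{2m/\Lambda}=e^{2k},\qquad \mathsf T_k(1/h)\le(2/h)^k.$$
So $\widehat{\mathrm{ATE}}_k$ is a linear combination of replays with total absolute weight at most
$$W=2(2e^2/h)^k\le(C\log^2(1/\delta))^k.$$
By (1) and the triangle inequality, its standard deviation is at most $W/\sqrt T$.

**Theorem 2: bias.** Interpolation reproduces exactly the terms of $F$ with $p\le m$ and $q\le k$. Let $E$ be the sum of the other terms. By (6), $|E(1,\pm1)|\le2My^{k+1}$. On the grid we have $|s-1|\le\eta/2$ and $|w|\le h$, so
$$|E|\le4M(hy)^{k+1}+2M\,2^{-m}.$$
Here $hy=\delta/(4\Lambda^2)$. The choice of $\Lambda$ gives $2^{\Lambda/2}\ge\delta^{-2}$ and $2^{\Lambda/2}\ge16\Lambda^4$. Hence $2^{-m}\le(hy)^{2k}\le(hy)^{k+1}$. The bias is therefore at most
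$$4My^{k+1}+6MW(hy)^{k+1}\le4My^{k+1}+12M(2e^2)^ky^{k+1}\le(C\delta)^{k+1}.$$

For the stated $k$ we have $\delta^k\le T^{-1/2}$, so the total error is at most $(C\log^2(1/\delta))^kT^{-1/2}$. The last claim follows from $k\le1+\log T/(2\log(1/\delta))$. ∎

### 3.5 Proof of Theorem 3

We use the following extrapolation rule, proved in Appendix B.

**Lemma 3.** *For $\eta\in(0,1]$ and $n\ge1$ there are nodes $v_1,\dots,v_n\in(0,1/2]$ and real weights with $\sum_i|\omega_i|\le18^n$ such that every polynomial $\Phi$ satisfies*
$$\Big|\Phi(1)-\sum_i\omega_i\Phi(v_i)\Big|\le\exp(-n2^{-7/\eta})\sup_{\Omega_\eta}|\Phi|.$$

The points $(v_i,\pm v_i)$ can be replayed. Take the estimator
$$\sum_i\omega_i\big[\hat F(v_i,v_i)-\hat F(v_i,-v_i)\big].$$
By Lemma 2(i) and (1), its root mean squared error is at most $2M\exp(-n2^{-7/\eta})+2\cdot18^n/\sqrt T$. Choose $n=\lceil\log T/(4\log18)\rceil$. ∎

## 4 The Price of Less Data or Fewer Assumptions

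### 4.1 Without Logged Attempts

One might hope to match Theorem 2 from purchases alone, with a well-chosen approximation of the Q-function. This is impossible, even when nobody substitutes.

**Theorem 4 (Purchases do not suffice).** *There is a universal $c>0$ such that the following holds for $N\ge32$, $T\ge3N$ and $0<\delta\le1$. For every estimator based on the purchase log, some market satisfying Assumptions 1 and 2 with $\kappa=B=0$ has*
$$\mathbb E|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\ge c\min\{\delta,\sqrt{N/T}\}.$$

If the experiment lasts a bounded number of inventory turnovers, so that $T\asymp N$, this error is of the order of the intervention itself. The error in Theorem 2 tends to zero in the same regime. The proof is in Appendix C.

### 4.2 Without Limits on Substitution

Now drop both assumptions. Let $\mathcal E(T,L)$ be the minimax value of $\mathbb E|\widehat{\mathrm{ATE}}-\mathrm{ATE}|$ for estimators based on the attempt log. The worst case is over all markets, of any size, whose rankings have length at most $L$.

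**Theorem 5 (Minimax rate over all markets).** *There are universal $c,C,T_0>0$ such that, for all $L\ge3$ and $T\ge T_0$,*
$$c\min\Big\{1,\frac L{\log\log\log T}\Big\}\le\mathcal E(T,L)\le C\min\Big\{1,\frac L{\log\log\log T}\Big\}.$$

Logged attempts thus give consistency for every demand pattern with bounded rankings. A useful rate requires a restriction such as Assumption 1, since long chains of displacement can be common under a rollout and almost absent from the experiment. The proof is in Appendix D.

## 5 Discussion

**Price experiments.** Theorems 2 and 3 allow known prices that differ between the arms. Value the replays at treatment prices when extrapolating to $(1,1)$, and at control prices when extrapolating to $(1,-1)$. The proofs bound the two extrapolations separately.

**Large pools of identical units.** Products with boundedly many units fit the selling-season example, by listing the units consecutively. Unbounded pools do not, and Theorem 1 can fail for them. Take $N$ interchangeable units of price 1, no restocks and $T=2N$. Let a customer want a unit with probability $1/2-\delta$ under control and $1/2+3\delta$ under treatment. As $N\to\infty$ we have $\mathrm{ATE}\to\delta$, while $\mathrm{DQ}\to0$ because the pool sells out during the experiment.

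**Tuning.** The replay estimator takes $(\theta,\kappa,B)$ and an upper bound on $\delta$ as inputs. Our constants are large and unoptimized. The results establish scaling, and we make no claim about numerical performance at a particular sample size.

## 6 Conclusion

When substitution is limited, the expansion behind DQ converges at a rate set by the relative size of the intervention, however large the market is. Replaying logged attempts makes every order of that expansion estimable. A plain A/B test then measures the effect of a small intervention at nearly the rate available without interference.

## Appendix A. Analysis of the Examples

**Logit markets.** Both assumptions are preserved by mixing over customer types and by adding restocks. So consider one customer, with weights $u_j$ and $\sum_ju_j\le V$. Her ranking is generated by drawing options independently, in proportion to their weights, until the outside option appears, and then removing repeats.

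Let $p_j$ be the probability that the first draw is $j$, and let $\varrho=V/(1+V)$. The probability that $j$ first appears at draw $i+1$ is at most $p_j\varrho^i$, and then $n_j\le i$. The left side of Assumption 1 is thus at most $\kappa p_j$, with
$$\kappa=\sum_{i\ge1}i(\varrho e^\theta)^i=\frac{\varrho e^\theta}{(1-\varrho e^\theta)^2}.$$
At $\theta=0$ this equals $V(1+V)<1$, so a small positive $\theta$ works.

A sequence of $n$ item draws has log-likelihood ratio at most $2\delta'(n+1)$ in absolute value between the arms. Half the difference of its two probabilities is therefore at most $\delta'(n+1)$ times their average. The expected number of item draws after the first $j$ is at most $V$. Hence the left side of Assumption 2 is at most
$$\delta'\,\frac{p_j^0+p_j^1}2\sum_{i\ge0}(\varrho e^\theta)^i(i+2+V)=O(\delta')\,\bar\gamma_t(j).$$

**Selling seasons.** Take $\theta=1/L$, $\kappa=0$ and $B=eDL$. Assumption 2 follows from (2).

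## Appendix B. Proof of Lemma 3

The set $\Omega_\eta$ contains the sector $\{0<|v|<e^{\eta/4},\ |\arg v|<\eta/4\}$, as one sees by taking $v_0=\min\{1,|v|\}$. The map $y=(ve^{-\eta/4})^{2\pi/\eta}$ sends this sector onto the right half of the unit disc. The map $y\mapsto y/(1-y^2)$ sends that half-disc onto the right half-plane.

Let $\psi$ be their composition, scaled so that $\psi(1)=1$. It is increasing on the real segment. Since $y(1)=e^{-\pi/2}$, the number $q=\psi(1/2)$ satisfies
$$2^{-7/\eta}\le(1-e^{-\pi})2^{-2\pi/\eta}\le q\le2^{-2\pi}.$$

Set $z_i=qi/n$, $v_i=\psi^{-1}(z_i)$ and $G=\Phi\circ\psi^{-1}$. Let $\Pi(z)=\prod_{i=1}^n\frac{z-z_i}{z+z_i}$, which has modulus 1 on the imaginary axis. Apply the residue theorem in the right half-plane to
$$\frac{2G(z)\Pi(1)}{(z^2-1)\Pi(z)},$$
which is $O(|z|^{-2})$ at infinity. With $\omega_i=2\Pi(1)/((1-z_i^2)\Pi'(z_i))$ we obtain
$$\Big|G(1)-\sum_i\omega_iG(z_i)\Big|\le\frac{\Pi(1)\sup|G|}{\pi}\int_{\mathbb R}\frac{du}{1+u^2}=\Pi(1)\sup|G|.$$
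Here $0<\Pi(1)\le\exp(-2\sum_iz_i)\le e^{-qn}$. Finally,
$$\frac1{|\Pi'(z_i)|}=z_i\frac{(n+i)!}{i!\,i!\,(n-i)!}\le z_i3^{n+i}.$$
So $|\omega_i|\le9^n$, and $\sum_i|\omega_i|\le18^n$. ∎

## Appendix C. Proof of Theorem 4

Let $H=\lfloor T/(3N)\rfloor$ and $d=\min\{\delta,1/(4\sqrt H)\}$. For each sign $\iota=\pm1$ we construct a random market with unit prices. It has $H$ seasons, followed by idle periods. Each season uses fresh independent uniform signs $\sigma_1,\dots,\sigma_N$ and has three phases of $N$ periods.

1. In each period, the ranking is $(j)$ with probability $(1+z\sigma_jd)/(2N)$, where $z=2a_t-1$.
2. In the $j$-th period, under either action, a customer with ranking $(j)$ arrives if and only if $\sigma_j=-\iota$.
3. All items are restocked.

Every realization satisfies both assumptions with $\kappa=B=0$.

**The effects have opposite signs.** An item with $\sigma_j=-\iota$ is sold under either policy. For an item with $\sigma_j=\iota$, treatment changes the probability of a sale by $\iota$ times
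$$\Big(1-\frac{1-d}{2N}\Big)^N-\Big(1-\frac{1+d}{2N}\Big)^N\ge d\Big(1-\frac1N\Big)^{N-1}\ge\frac de.$$
By Chebyshev's inequality, with probability at least $7/8$ there are at least $NH/4\ge T/24$ such item–season pairs. In that case $\iota\cdot\mathrm{ATE}\ge d/(24e)$.

**The logs are close.** Let $\mathbb P_\iota$ be the joint law of the signs and the purchase log. Consider a first-phase period with available set $A$, and write $\sigma(A)=\sum_{j\in A}\sigma_j$. Given the signs and the past,
$$\mathbb P_\iota(z,\text{sale of }j)=\frac{1+z\sigma_jd}{4N}\ \ (j\in A),\qquad \mathbb P_\iota(z,\text{no sale})=\frac12-\frac{|A|+zd\,\sigma(A)}{4N}.$$
Define $\mathbb Q_\iota$ by dropping the term $zd\,\sigma(A)$. The one-step $\chi^2$ divergence is at most $d^2\sigma(A)^2/(2N^2)$.

Averaged over $z$, each available item sells with probability $1/(2N)$. So $A$ is independent of the signs, and $\mathbb E\,\sigma(A)^2\le N$. The chain rule gives $\mathrm{KL}(\mathbb P_\iota\|\mathbb Q_\iota)\le Hd^2/2\le1/32$. By Pinsker's inequality the total variation distance is at most $1/8$.

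Under $\mathbb Q_\iota$, the signs of the items unsold after the first phase are independent and uniform given the log so far. The second phase reveals only whether each of these signs equals $-\iota$. So the log has the same law under $\mathbb Q_+$ and $\mathbb Q_-$. Its laws under $\mathbb P_+$ and $\mathbb P_-$ are therefore within $1/4$.

For uniform $\iota$, any estimator thus has $\iota\cdot\widehat{\mathrm{ATE}}\le0$ with probability at least $3/8$. With probability at least $1/4$, its error is at least $d/(24e)$. ∎

## Appendix D. Proof of Theorem 5

### D.1 Upper bound

It suffices to estimate $\lambda(a)$ for each arm $a$. Generate the events that would occur under action $a$ in every period, with restocks shared between the arms, and condition on them. Let $X$ be the resulting set of customers. The experiment includes each of them independently with probability $1/2$.

Call an item between two consecutive restocks a *unit*. Each unit is sold at most once, and each ranking becomes a ranking of units.

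For $Y\subseteq X$, run deferred acceptance with priority to earlier arrivals. In round 1, each customer applies to her first unit. After each round, she is rejected if an earlier customer has applied to her current unit. She then applies to her next unit, if any, in the next round. Let $f_R(Y)$ be the total price of the units that receive an application within $R$ rounds. We need four facts.

**(a) Computability.** A unit attempted by an earlier customer is sold. By induction on rounds, every application is therefore an attempt in the replay of $Y$. By induction on arrival time, every such attempt eventually becomes an application. So $f_\infty(Y)$ is the revenue of that replay. By Lemma 1(i), $f_R(Y)$ can be computed from the log whenever all members of $Y$ were assigned to arm $a$.

**(b) Truncation.** After round $i$, each customer is the earliest applicant to exactly one unit, or has exhausted her ranking, or applies in round $i+1$. Exhausted customers stay exhausted. So the number of units first applied to after round $i$ is at most the number of applications in round $i+1$. There are at most $LT$ applications in all. Choosing the best $i\le R$ gives $0\le f_\infty(X)-f_R(X)\le LT/R$.

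**(c) Certificates.** A customer applies to her next unit by round $i+1$ exactly when she and some earlier customer have both applied to her previous unit by round $i$. By induction, the indicator $g_u(Y)$ that unit $u$ receives an application within $R$ rounds is increasing in $Y$. Also, if $g_u(Y)=1$, then $g_u(Y')=1$ for some $Y'\subseteq Y$ with $|Y'|\le2^{R-1}$. We call $Y'$ a certificate.

**(d) Bounded differences.** Adding a customer only adds applications and rejections. A unit with $n$ applications has $(n-1)_+$ rejections, so there are no more extra rejections than extra applications. Every extra application, except the new customer's first, follows an extra rejection. The number of extra applications thus grows by at most one per round, and $f_R$ changes by at most $R$.

For a function $g$ on the subsets of $Y$, write $\tilde g(v)=\sum_{Z\subseteq Y}g(Z)v^{|Z|}(1-v)^{|Y\setminus Z|}$. The next lemma is an elementary monotone relative of the Fourier bounds that follow from Håstad's switching lemma.

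**Lemma 4.** *Let $g$ be increasing and $\{0,1\}$-valued, with certificates of size at most $K$. Then $|1-\tilde g(1+\xi)|\le1$ for $|\xi|\le(\log2)/K$.*

*Proof.* Induct on $|Y|$. The claim is clear for constant $g$. Otherwise fix a certificate $\{y_1,\dots,y_n\}$ with $n\le K$, and split according to its first absent element:
$$1-\tilde g(1+\xi)=\sum_{i=1}^n(1+\xi)^{i-1}(-\xi)\big(1-\tilde g_i(1+\xi)\big).$$
Here $g_i$ is the restriction of $g$ with $y_1,\dots,y_{i-1}$ present and $y_i$ absent. It satisfies the hypothesis on a smaller set. The sum has modulus at most $(1+|\xi|)^K-1\le1$. ∎

Let $X_v$ retain each member of $X$ independently with probability $v$, and put $\Phi(v)=\mathbb Ef_R(X_v)/T$. Thinning in two steps gives the polynomial identity
$$\Phi(v_0(1+\xi))=\frac1T\,\mathbb E\sum_ur_u\,\tilde g_u(1+\xi),$$
where $g_u$ is restricted to subsets of $X_{v_0}$. Only units with $g_u(X_{v_0})=1$ contribute, and there are at most $T$ of them. By (c) and Lemma 4, $|\Phi|\le2$ on $\Omega_\eta$ for $\eta=2^{-R}$.

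By (a), we can sample $f_R(X_v)$ for any $v\le1/2$. Estimate $\lambda(a)$ by $\sum_i\omega_if_R(X_{v_i})/T$, with the nodes and weights of Lemma 3. By Lemma 1(ii), $f_\infty(X)/T$ has mean $\lambda(a)$ and variance at most $1/T$. Using (b), (d) and Efron–Stein, the expected error is at most
$$\frac1{\sqrt T}+\frac LR+2\exp\big(-n2^{-7\cdot2^R}\big)+\frac{18^nR}{\sqrt T}.$$
Take $n=\lceil\log T/(4\log18)\rceil$, and let $R$ be the largest integer with $2^{7\cdot2^R}\le\sqrt{\log T}$. Then $R\asymp\log\log\log T$ and the error is $O(L/R)$. When $L>R$, use the estimate 0. ∎

### D.2 Lower bound

We first prove a version of the distinct elements lower bound, by the moment-matching method of [19, 20].

**Lemma 5.** *There is $c>0$ such that the following holds for large $n$. An urn contains $n$ balls, each colored or blank. Each is revealed independently with probability $q=(\log n)^{-5}$, and we see the revealed counts of each color and of blanks. For every estimator there is an urn on which it misses the number of colors by at least $cn$ with probability at least $1/3$.*

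*Proof.* Let $K=\lceil\log n\rceil$ and $\omega_i=\prod_{j\le K,\,j\ne i}j^4/(j^4-i^4)$. By Lagrange interpolation, $\sum_{i=1}^K\omega_ip(i^4)=p(0)$ for every polynomial $p$ of degree less than $K$. Also
$$|\omega_i|=\frac{2(K!)^2}{(K-i)!(K+i)!}\prod_{j\ne i}\frac{j^2}{j^2+i^2}\le2^{2-i}.$$
Let $\pi_\pm$ put mass $(\pm\omega_i)_+/4$ at $i^4$ and the remaining mass at 0. These two laws agree in their first $K-1$ moments. Their probabilities of being nonzero differ by $1/4$. Their common mean $\mu$ and their variances are at most a universal constant $C_0\ge1$.

Give each of $G=\lfloor n/(4C_0)\rfloor$ colors an independent multiplicity from $\pi_\pm$, and fill the urn with blanks. The total multiplicity $Z$ exceeds $n/2$ with probability $o(1)$; use any urn in that case. Under the two priors, the number of colors present concentrates around values $G/4$ apart. It remains to show that the two laws of the data are $o(1)$ apart in total variation.

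The revealed count of a color with multiplicity $U$ has generating function $\sum_j\mathbb E\binom Ujq^j(z-1)^j$. The terms with $j<K$ agree under the two priors. The two laws of this count are therefore within $\sum_{j\ge K}(2qK^4)^j=o(1/n)$.

Given the multiplicities, the blank count is an independent $\mathrm{Bin}(n-Z,q)$ variable. We use the standard bounds $d_{\rm TV}(\mathrm{Bin}(n',q),\mathrm{Poi}(n'q))\le q$ and $d_{\rm TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|$. They show that it can be replaced by an independent $\mathrm{Poi}(q(n-G\mu))$ variable at a cost of
$$q+O\big(\sqrt{q/n}\;\mathbb E|Z-G\mu|\big)=o(1).$$
That variable has the same law under both priors. ∎

**The market.** Let $d\ge200$ be the smallest multiple of 4 with $2^{2^{d/5}}\ge(\log T)^6$. Put $R=3d/4\asymp\log\log\log T$ and $J=\lceil R/(L-2)\rceil$. Let $n$ be the largest multiple of $d$ with $nJ\le T$, and let $m=n/d$. There are no restocks, and nothing happens under control.

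There are $n$ *lanes* and $R$ *stages*. Each stage has $m$ items of its own. In each stage, every lane is assigned one of these items independently and uniformly. Group the stages into $J$ consecutive *legs* of at most $L-2$ stages each. Every lane has one customer per leg, and a private item between each two consecutive legs.

Under treatment, a customer ranks her incoming private item (if any), then her lane's stage items in order, then her outgoing private item. In the last leg the outgoing item is replaced by an optional *final item*, specified below. Customers arrive leg by leg, one per period. Final items have price 1 and all others have price 0.

A lane *passes* a stage if its customer attempts the stage item and finds it sold. A customer who passes her whole leg buys the outgoing private item. Exactly in that case, the lane's next customer, if treated, goes on to her stage items.

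Under full treatment, at most $m$ lanes stop at each stage. So at least $n-Rm=n/4$ lanes pass every stage. Call these the *carriers*. By Lemma 1(i), only carriers can pass every stage in the experiment.

**Few lanes pass in the experiment.** Let $n_0\sim\mathrm{Bin}(n,1/2)$ count the treated first-leg customers, and let $n_i$ count the lanes that pass stage $i$. The set of lanes reaching stage $i+1$ has some size $k\le n_i$ and is independent of the assignment of items in that stage. Given this set, $n_{i+1}$ has variance at most $n$ by Efron–Stein. Its mean is
$$k-m+m(1-1/m)^k\le m\,\varphi(n_i/m),\qquad \varphi(y)=y-1+e^{-y}.$$
The function $\varphi$ is increasing and 1-Lipschitz on $[0,\infty)$. With $y_0=d/2$ and $y_{i+1}=\varphi(y_i)$, induction gives $\mathbb E(n_i-my_i)_+\le(i+1)\sqrt n$.

We have $\varphi(y)\le y-0.95$ for $y\ge3$, and three iterations take 3 below 1. So $y_i\le1$ after at most $0.53d+4$ steps, and at least $d/5$ stages remain. Since $\varphi(y)\le y^2/2$, it follows that $y_R\le2\cdot2^{-2^{d/5}}$. For large $T$ this gives
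$$\mathbb E\,n_R\le n/(\log T)^6.$$
Fix an assignment of stage items for which this bound holds in expectation over the actions.

**Reduction.** Let $n'\ge n/4$ be the number of carriers. Given an urn with $n'$ balls, distribute the balls among the carriers uniformly at random. A carrier's final item is the color of its ball. A blank ball means no final item, and other lanes have none either. Then $T\cdot\mathrm{ATE}$ is the number of colors in the urn.

The attempt log is determined by the actions and the balls of the $n_R$ lanes that pass every stage. Which lanes pass does not depend on the balls. By Markov's inequality, with probability $1-o(1)$, $n_R$ is smaller than the number of balls revealed in the experiment of Lemma 5. We can then simulate the log by handing revealed balls to these lanes in random order.

By Lemma 5, every estimator of the ATE therefore has expected error at least $c'n'/T$ on some market, for a universal $c'>0$. Finally, $n'/T\ge1/(8J)$ and $J\le1+3R/L$. ∎
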